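\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\hD}{\widehat{\cD}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\Popt}{\cP_{Opt}}
\DeclareMathOperator{\supp}{supp}
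\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\iderr}{IdErr}

\title{Optimal Rates for Agnostic Language Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In agnostic language identification, a learner sees $n$ samples from an arbitrary distribution and selects a language from a given collection, aiming to cover as much mass as possible. For countable collections in which the optimum is attained, H{\o}gsgaard and Pabbaraju placed the best excess error between $e^{-O(n)}$ and $e^{-o(n)}$. We determine the optimal error exponent for every collection and every distribution, and show that a descending chain condition governs when it is positive. We then drop both the countability and the attainment assumption, and characterize the collections whose optimal rate over all distributions is exponential, and those for which it is almost exponential. No other collection admits any rate $o(1/n)$.
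\end{abstract}

\section{Introduction}
\label{sec:introduction}

Language identification is the problem of inferring a language from positive examples. In its abstract form, a language is a subset of a countable universe $U$ of strings, and the learner chooses among the languages of a known collection $\cC$. The classical theory \citep{gold1967,angluin1980} lets an adversary enumerate a target language from $\cC$. \citet{kalavasis2025} instead draw the examples i.i.d.\ from a distribution on the target. They measure performance by \emph{universal rates} \citep{bousquet2021}, meaning that the distribution stays fixed while the sample size grows.

Real data need not come from any language in the collection. For this reason, \citet{hp2026} introduced \emph{weak identification}. Here $\cD$ is an arbitrary distribution on $U$, and a possibly randomized algorithm $\cA$ maps a sample $\rS\sim\cD^n$ to a language $\hL\in\cC$. It competes with the infimum of the uncovered mass $1-\cD(L)$ over $L\in\cC$, so its excess error is
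\begin{align*}
\iderr(\cA,\cD,\cC,n):=\opt(\cD)-\e\big[\cD(\hL)\big],
\qquad\text{where }\opt(\cD):=\sup_{L\in\cC}\cD(L).
\end{align*}
Let $\Popt$ be the set of distributions for which some language attains $\opt(\cD)$. The main theorem of \citet{hp2026} gives, for every countable $\cC$ and every $g(n)=o(n)$, an algorithm with error $O(e^{-g(n)})$ on each $\cD\in\Popt$. They complement it with a lower bound $e^{-O(n)}$, and with one collection that requires arbitrarily slow rates outside $\Popt$. \citet{li2026} obtain the same upper bound under differential privacy, and the same distance between the two bounds remains in their work.

Related questions have been studied in supervised learning. \citet{hm2026} show that agnostic binary classification, with arbitrary output classifiers, has optimal rate $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow, and that only finite classes have rate $e^{-n}$. If classifiers are identified with their graphs, their lower bound already gives collections without an exponential rate. \citet{hrw2026} prove bounds of a similar kind for the squared loss. These results do not tell us the rate of a general collection, because its languages need not be graphs and the output must belong to the collection. Indeed, we will see that many infinite collections have an exponential rate, and that rates absent from binary classification occur.

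In this work, we determine when the almost exponential rate can be improved to an exponential one, and with which exponent. We also replace the two assumptions of the upper bound, countability and attainment, by necessary and sufficient conditions. Throughout, $\cC$ is any nonempty collection, and it is countable only where we say so.

\subsection{Exponential versus almost exponential rates}
\label{sec:intro-exponential}

Call a set $A\subseteq U$ \emph{compatible} if each finite subset of $A$ lies in some language of $\cC$. A \emph{trace} of $\cD$ is a compatible subset of $\supp(\cD)$. A trace is \emph{optimal} if it has mass $\opt(\cD)$. By compactness, an optimal trace exists even when no optimal language does. We call $\cD$ \emph{tie-free} if it has exactly one optimal trace. Finally, a trace is \emph{bad} if no optimal trace contains it, and
\[
\gap(\cD):=\opt(\cD)-\sup\{\cD(A): A\text{ is a bad trace of }\cD\},
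\]
with $\sup\emptyset=-\infty$. A gap between optimal and suboptimal hypotheses is a familiar condition in the analysis of empirical risk minimization \citep{hx2025}. Our gap differs in that it ignores suboptimal languages whose traces can be completed to an optimal one.

To speak of the best error at a single distribution, we must exclude algorithms that simply guess the answer. We call an algorithm \emph{consistent} if its error tends to $0$ on every finitely supported tie-free distribution. These distributions lie in $\Popt$, so every algorithm with a vanishing rate on $\Popt$ is consistent.

\begin{theorem}[Informal, see Theorem~\ref{thm:exponent} and Corollary~\ref{cor:countable}]
For every $\cC$ and $\cD$, the best error of a consistent algorithm on $\cD$ is $e^{-(E(\cD)+o(1))n}$, for an explicit exponent $E(\cD)$ that is positive if and only if $\gap(\cD)>0$. If $\cD$ is tie-free with optimal trace $T$, then
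\begin{align}
\label{eq:formula}
E(\cD)=\inf_{L\in\cC:\ \cD(L\setminus T)>0}\ -\ln\Big(1-\big(\sqrt{\cD(T\setminus L)}-\sqrt{\cD(L\setminus T)}\big)^2\Big).
\end{align}
For countable $\cC$ and any $g(n)=o(n)$, one deterministic algorithm has rate $e^{-g(n)}$ on $\Popt$, is exponentially fast on every tie-free $\cD\in\Popt$ on which any consistent algorithm is, and attains the exponent \eqref{eq:formula} whenever such a $\cD$ has full support.
\end{theorem}

Whether the gap can vanish is a combinatorial property of the collection. For a finite set $F$, let
\[
N(F):=\bigcup\{L\in\cC: F\subseteq L\}.
\]
A \emph{shrinking chain} is an infinite sequence of finite sets $F_1\subseteq F_2\subseteq\cdots$ with $N(F_1)\supsetneq N(F_2)\supsetneq\cdots$. A set \emph{contains} the chain if it contains every $F_j$.

\begin{theorem}[Informal, see Theorem~\ref{thm:chain} and Corollary~\ref{cor:countable}]
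A countable collection has an exponential rate on the tie-free distributions in $\Popt$ if and only if none of its languages contains a shrinking chain. Otherwise, a single such distribution forces error $e^{-o(n)}$ on every consistent algorithm.
\end{theorem}

\subsection{Identification without an attained infimum}
\label{sec:intro-general}

Next, we allow all distributions. The role of the languages is then played by the family $\cM$ of inclusion-maximal compatible sets, one of which always has mass $\opt(\cD)$. Such a set need not be a language, so the algorithm has to approximate it. We call $W\subseteq U$ \emph{coverable} if for every $\eps>0$ there is a random language $\mathbf L\in\cC$ with
\[
\p[x\notin\mathbf L]\le\eps\qquad\text{for every }x\in W.
\]
Every language is coverable, and by the union bound every coverable set is compatible.

\begin{theorem}[Informal, see Theorem~\ref{thm:classification}]
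The optimal rate of a collection $\cC$ over all distributions is as follows.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
Structure of $\cC$ & Optimal rate\\
\midrule
$\cM$ countable, all members coverable, no shrinking chain & exponential\\
$\cM$ countable, all members coverable, a shrinking chain & $e^{-o(n)}$\\
$\cM$ countable, some member not coverable & $1/n$\\
$\cM$ uncountable & no rate $o(1/n)$\\
\bottomrule
\end{tabular}
\end{center}
The first row includes the degenerate case $|\cM|=1$, in which every rate is achievable.
\end{theorem}

In particular, a collection can be identified exponentially fast even on distributions for which the infimum is not attained. The same argument finds the exact substitute for countability in the theorem of \citet{hp2026}: almost exponential rates on $\Popt$ are possible if and only if there are countably many coverable sets such that every language lies in one of them (Theorem~\ref{thm:dichotomy}). Lastly, we show that the fourth row cannot be split into finitely many rates, since $n^{-\alpha}$ is the optimal agnostic rate of some countable collection for every $\alpha\in(0,1]$ (Theorem~\ref{thm:spectrum}).

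\section{Exponential versus almost exponential rates}
\label{sec:exponential}

We identify $U$ with $\bN$ or an initial segment of it, write $[m]=\{1,\dots,m\}$, and let $\hD$ be the empirical distribution of $\rS$. An algorithm is \emph{exponentially fast} on $\cD$ if its error is $O(e^{-cn})$ for some $c>0$. Constants, and the meaning of ``large $n$'', may depend on $\cD$. The letter $g$ always denotes a nonnegative function with $g(n)=o(n)$.

The exponent $E(\cD)$ measures how far $\cD$ is from the distributions under which its bad traces look best. Define
\begin{align*}
b_\cD(Q)&:=\sup\{Q(A):A\text{ is a bad trace of }\cD\},\\
\Gamma_\cD&:=\{Q: b_\cD(Q)=\opt(Q)\},
\qquad
E(\cD):=\inf_{Q\in\Gamma_\cD}\KL(Q\|\cD),
\end{align*}
where $Q$ ranges over distributions on $U$ and $\inf\emptyset=\infty$. If $\gap(\cD)=0$, then $\cD\in\Gamma_\cD$. In general, every $Q\in\Gamma_\cD$ has total variation distance at least $\gap(\cD)/2$ from $\cD$, so Pinsker's inequality gives $E(\cD)\ge\gap(\cD)^2/2$. Therefore,
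\begin{align}
\label{eq:positive}
E(\cD)>0\iff\gap(\cD)>0.
\end{align}

\subsection{Exponential rate when the gap is positive}
\label{sec:upper}

Our algorithm works with a \emph{dominating list}: a sequence $W_1,W_2,\dots$ of compatible sets, possibly with repetitions, such that every language lies in some $W_i$. For countable $\cC$, we may list the languages themselves.

\begin{algorithm}[ht]
\caption{Weak Identification from a Dominating List}
\label{alg:main}
\begin{algorithmic}[1]
\Require A sample $\rS$ of size $n$, a function $g$, a dominating list $W_1,W_2,\dots$
\State Set $\tau_n=\sqrt{2(g(n)+\ln(2n))/n}$
\State Let $\hat\imath$ be the smallest $i\le n$ with $\hD(W_i)\ge\max_{j\le n}\hD(W_j)-\tau_n$
\State Let $\hW$ be the first inclusion-maximal member of $W_1,\dots,W_n$ that contains $W_{\hat\imath}$
\State If $\hW\in\cC$, \Return $\hW$
\State If $\hW$ is coverable, \Return a random language missing each $x\in\hW$ with probability at most $e^{-n^2}$
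\State Otherwise, \Return a language containing $\hW\cap[\max\rS]$
\end{algorithmic}
\end{algorithm}

Line 2 is the margin rule that \citet{hp2026} use for minimal identification. The truncation in line 6 is the standard way to learn the finite subsets of $\bN$ in the ``estimating the maximum'' problem of \citet{bendavid2019}, whose objective is the same as ours.

\begin{theorem}[Weak Identification Upper Bounds]
\label{thm:upper}
Let $\pi_n=\p[\cD(\hW)<\opt(\cD)]$. The error of Algorithm~\ref{alg:main} is at most $\pi_n$ if all listed sets are languages, at most $\pi_n+e^{-n^2}$ if they are all coverable, and at most $\pi_n+e^{-n^2}+1/(n+1)$ in general.
\begin{enumerate}
\item[(a)] If some optimal trace of $\cD$ lies in a listed set, then $\pi_n\le e^{-g(n)}$ for large $n$.
\end{enumerate}
Suppose further that $\cD$ has finitely many optimal traces, each of which lies in a listed set.
\begin{enumerate}
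\item[(b)] If $\gap(\cD)>0$, then $\pi_n=O(e^{-cn})$ for some $c>0$.
\item[(c)] If $\supp(\cD)=U$, then $\liminf_{n}-\frac1n\ln\pi_n\ge E(\cD)$.
\end{enumerate}
\end{theorem}

The reason for (b) is that, when the gap is positive, the empirically best set has a trace that is not bad. On the support of $\cD$, this set is therefore contained in one of a fixed finite number of listed sets. The margin rule then stops within a fixed prefix of the list, where constant accuracy suffices. All formal proofs are in the appendix.

\subsection{The optimal exponent}
\label{sec:exponent}

We now show that no consistent algorithm improves on the exponent $E(\cD)$.

\begin{theorem}[Weak Identification Optimal Exponent]
\label{thm:exponent}
Let $\cC$ be any collection and $\cD$ any distribution.
\begin{enumerate}
\item[(a)] Every consistent algorithm $\cA$ satisfies $\limsup_{n}-\frac1n\ln\iderr(\cA,\cD,\cC,n)\le E(\cD)$.
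\item[(b)] Some consistent algorithm, which may depend on $\cD$, satisfies $\lim_{n}-\frac1n\ln\iderr(\cA,\cD,\cC,n)=E(\cD)$.
\item[(c)] If $\cD$ is tie-free, then $E(\cD)$ is given by \eqref{eq:formula}.
\end{enumerate}
\end{theorem}

Part (a) uses a change of measure in the style of \citet{bahadur1960}, and each term of \eqref{eq:formula} is the exponent of \citet{chernoff1952} for comparing two sets. The difficulty is that under $Q\in\Gamma_\cD$ the bad traces may only approach optimality, while competing against infinitely many other sets. We take a finite bad trace $F$ that is within $\lambda^2$ of optimal. Outside $F$, we delete all atoms lighter than $\lambda$ and scale the remaining ones by $1-\lambda$. This makes $F$ exactly optimal, at a cost in divergence that vanishes with $\lambda$.

A support assumption in Theorem~\ref{thm:upper}(c) is unavoidable if one algorithm is to serve all distributions. For $\cC=\{\{1,2\},\{1,3\}\}$, the uniform distributions on the two languages both have $E=\infty$. Both produce the sample $(1,\dots,1)$ with probability $2^{-n}$, so the two errors of any algorithm sum to at least $2^{-n-1}$.

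\subsection{Almost exponential rate optimal with a shrinking chain}
\label{sec:chain}

It remains to find the collections for which the gap can vanish.

\begin{theorem}[Shrinking Chains and the Gap]
\label{thm:chain}
Let $\cC$ be any collection.
\begin{enumerate}
\item[(a)] If no optimal trace of $\cD$ contains a shrinking chain, then $\cD$ has finitely many optimal traces and $\gap(\cD)>0$.
\item[(b)] For every shrinking chain $(F_j)$, there is a tie-free $\cD$ with optimal trace $\bigcup_jF_j$ and $\gap(\cD)=0$.
\end{enumerate}
\end{theorem}

The three theorems of this section and \eqref{eq:positive} immediately give the following strengthening of the main theorem of \citet{hp2026}.

\begin{corollary}
\label{cor:countable}
Let $\cC$ be countable, and run Algorithm~\ref{alg:main} on an enumeration of $\cC$. The algorithm is deterministic, and on every $\cD\in\Popt$ its error is at most $e^{-g(n)}$ for large $n$. Moreover:
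\begin{enumerate}
\item[(a)] On a tie-free $\cD\in\Popt$, it is exponentially fast if and only if some consistent algorithm is. If this $\cD$ has full support, the algorithm attains the optimal exponent \eqref{eq:formula}.
\item[(b)] If no language contains a shrinking chain, it is exponentially fast on every $\cD$ whose optimal traces all lie in languages. This includes every tie-free $\cD\in\Popt$.
\item[(c)] If some language contains a shrinking chain, there is a tie-free $\cD\in\Popt$ such that every consistent algorithm $\cA$ has $\frac1n\ln\iderr(\cA,\cD,\cC,n)\to0$.
\end{enumerate}
\end{corollary}

\section{Identification without an attained infimum}
\label{sec:general}

We say that a rate $R:\bN\to(0,\infty)$ is \emph{achievable} on a family $\cP$ of distributions if one algorithm has error $O(R(n))$ on every $\cD\in\cP$. When no family is named, we mean all distributions on $U$.

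\subsection{Almost exponential rate characterized by coverable sets}

We begin by showing that any rate faster than $1/n$ already implies every almost exponential rate.

\begin{theorem}[Almost Exponential Rate Characterization]
\label{thm:dichotomy}
Let $\cC$ be any collection. Let either $\cB=\cC$ and $\cP=\Popt$, or $\cB=\cM$ and $\cP$ be the family of all distributions. The following are equivalent.
\begin{enumerate}
\item[(i)] The rate $e^{-g(n)}$ is achievable on $\cP$ for every $g(n)=o(n)$.
\item[(ii)] Some rate $R(n)=o(1/n)$ is achievable on $\cP$.
\item[(iii)] There are countably many coverable sets such that every member of $\cB$ lies in one of them.
\end{enumerate}
\end{theorem}

Since coverable sets are compatible, condition (iii) for $\cB=\cM$ says that $\cM$ is countable and all its members are coverable.

To see why (ii) implies (iii), fix $K\in\cB$. The Baire category theorem makes the rate uniform among the distributions on $K$ near some finitely supported rational distribution $Q$. Adding mass $1/n$ at a string $x\in K$ goes unnoticed with constant probability. Thus the output of the algorithm on samples from $Q$ must already contain $x$ with probability $1-o(1)$, uniformly in $x$. There are only countably many choices of $Q$.

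\subsection{Classification of the fast rates}

Combining this with Section~\ref{sec:exponential} gives the classification.

\begin{theorem}[Optimal Rates over All Distributions]
\label{thm:classification}
Every collection $\cC$ falls into exactly one of the following cases.
\begin{enumerate}
\item[(a)] $\cM$ is countable, all its members are coverable, and there is no shrinking chain. Then one algorithm is exponentially fast on every distribution, and attains the exponent $E(\cD)$ on every $\cD$ of full support. If $|\cM|\ge2$, there is $C>0$ such that every algorithm, on some distribution, has error at least $e^{-Cn}$ infinitely often. If $|\cM|=1$, every rate is achievable.
\item[(b)] $\cM$ is countable, all its members are coverable, and there is a shrinking chain. Then $e^{-g(n)}$ is achievable for every $g(n)=o(n)$, and there is a distribution on which no consistent algorithm is exponentially fast.
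\item[(c)] $\cM$ is countable and some member is not coverable. Then $1/n$ is achievable, and there is $c>0$ such that every algorithm, on some distribution, has error at least $c/n$ infinitely often.
\item[(d)] $\cM$ is uncountable. Then no rate $R(n)=o(1/n)$ is achievable.
\end{enumerate}
\end{theorem}

Case (a) includes every collection in which each string belongs to finitely many languages, such as any family of non-erasing pattern languages \citep{angluin1980}. There, $N$ takes finitely many values along any increasing sequence, and $\cM\subseteq\cC$ by the pigeonhole principle. It also includes $\{\bN\setminus\{x\}:x\in\bN\}$, although no distribution of full support has an optimal language in that collection. For case (b), take $L_0=\bN\times\{0\}$ and, for each $j$, the language obtained from $L_0$ by replacing $(j,0)$ with $(j,1)$. Here $\cM=\cC$, and $F_j=[j]\times\{0\}$ is a shrinking chain. The finite subsets of $\bN$ fall into case (c), because $\cM=\{\bN\}$ and every random finite language $\mathbf L$ has $\p[x\in\mathbf L]\to0$ as $x\to\infty$.

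\subsection{Slower rates}

Our last result shows that the list of optimal rates stops being discrete at $1/n$. Infinitely many optimal rates are known to occur in realizable regression with the absolute loss \citep{attias2024}. The upper bound below holds for all distributions, even when $R$ is much faster than $n^{-1/2}$.

\begin{theorem}[Agnostic Rates Slower than $1/n$]
\label{thm:spectrum}
Let $R$ be a nonincreasing rate such that $R(n)\to0$ and $nR(n)$ is nondecreasing. There is a countable collection for which $R$ is achievable and no rate $R'=o(R)$ is achievable.
\end{theorem}

The construction starts from a tree with a large labeling problem at each node, as in the VCL trees of \citet{bousquet2021}. Each language follows a finite path and also covers most of the subtree in which the path ends. An infinite branch can compete with these languages only if the distribution puts little mass off the branch. This rules out the near-ties between branches that would otherwise cost about $n^{-1/2}$.

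\section*{Conclusion}

We determined the optimal error exponent of weak identification at every distribution, and characterized the collections with exponential and with almost exponential rates over all distributions. Two statistical questions remain. First, Corollary~\ref{cor:countable} does not cover distributions in which an optimal language ties with a trace that lies in no language. Theorem~\ref{thm:exponent} gives the exponent of each such distribution, but we do not characterize when one algorithm is exponentially fast on all of them. Second, we do not determine the rate of a given collection with uncountable $\cM$. Our algorithms are information-theoretic, and effective versions would also be of interest.

\appendix

\section{Proofs for statements in Section~\ref{sec:exponential}}

We first collect some topological facts. In the product topology, $2^U$ is compact, and $A\mapsto Q(A)$ is continuous for every distribution $Q$. Incompatibility is witnessed by a finite subset, so the compatible sets form a compact family. So do the traces of $\cD$, and the optimal traces. Every language is compatible, and every compatible $A$ has $Q(A)=\lim_mQ(A\cap[m])\le\opt(Q)$. Hence optimal traces exist. Adding strings greedily in increasing order extends any compatible set to a member of $\cM$. If $A$ is a bad trace, then $A\cap[m]$ is bad for all large $m$. Otherwise, the optimal traces containing $A\cap[m]$ would form nested nonempty compact families, and a common member would contain $A$.

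We equip the distributions on $U$ with the total variation distance $\sup_A|P(A)-Q(A)|$. This space is complete, and convergence in it is equivalent to pointwise convergence. The supremum of $Q(A)$ over any nonempty family of sets $A$ is $1$-Lipschitz in $Q$. We use Sanov's theorem in the following form.

\begin{lemma}[Theorem 6.2.10 in \citealp{dz1998}]
\label{lem:sanov}
For every distribution $\cD$ on $U$ and every $c<\infty$, the set $\{Q:\KL(Q\|\cD)\le c\}$ is compact. For every closed set $\Gamma$ of distributions,
\[
\limsup_{n}\tfrac1n\ln\p[\hD\in\Gamma]\le-\inf_{Q\in\Gamma}\KL(Q\|\cD).
\]
\end{lemma}

\begin{lemma}
\label{lem:nobad}
Let $W_1,W_2,\dots$ be compatible sets with $\sup_jQ(W_j)=\opt(Q)$ for all $Q$. Let $\tau_n\to0$ and $0<c<E(\cD)$. For large $n$, with probability at least $1-e^{-cn}$, every bad trace $A$ of $\cD$ satisfies
\[
\hD(A)<\max_{j\le n}\hD(W_j)-\tau_n.
\]
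\end{lemma}

\begin{proof}
We may assume that a bad trace exists. The sets
\[
\Gamma_m=\Big\{Q: b_\cD(Q)\ge\max_{j\le m}Q(W_j)-\tfrac1m\Big\}
\]
are closed and decrease to $\Gamma_\cD$. Fix $c<c'<E(\cD)$. The compact set $\{Q:\KL(Q\|\cD)\le c'\}$ is disjoint from $\Gamma_\cD$, and hence from some $\Gamma_m$. By Lemma~\ref{lem:sanov}, $\p[\hD\in\Gamma_m]\le e^{-cn}$ for large $n$. Once $n\ge m$ and $\tau_n\le1/m$, the conclusion holds whenever $\hD\notin\Gamma_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\opt(\cD)-\cD(\hL)\le\big(\opt(\cD)-\cD(\hW)\big)+\cD(\hW\setminus\hL)$. The first term has expectation at most $\pi_n$. The second is zero in line 4, and has conditional expectation at most $e^{-n^2}$ in line 5. In line 6, it is at most $\cD(\{x:x>\max\rS\})$. The expectation of this quantity is the probability that the last of $n+1$ i.i.d.\ draws is strictly the largest, which is at most $1/(n+1)$.

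(a) Let $i_\star$ be the smallest index with $\cD(W_{i_\star})=\opt(\cD)$, and let $n\ge i_\star$. By Hoeffding's inequality, $|\hD(W_j)-\cD(W_j)|\le\tau_n/2$ for all $j\le n$, except with probability $2ne^{-n\tau_n^2/2}=e^{-g(n)}$. On this event, $i_\star$ passes the test in line 2, and every index $i$ that passes has $\cD(W_i)\ge\opt(\cD)-2\tau_n$. As $\tau_n\to0$, this excludes all $i<i_\star$ for large $n$. Thus $\hW\supseteq W_{i_\star}$.

For (b) and (c), choose $r$ so that every optimal trace lies in one of $W_1,\dots,W_r$, and let $n\ge r$. Lemma~\ref{lem:nobad} applies to every dominating list.

(b) By \eqref{eq:positive}, we can fix $0<c<E(\cD)$. Let $j\le n$ maximize $\hD(W_j)$. On the event of Lemma~\ref{lem:nobad}, the trace $W_j\cap\supp(\cD)$ is not bad, so it lies in some $W_l$ with $l\le r$. The sample lies in $\supp(\cD)$, so $l$ is a maximizer too, and $\hat\imath\le r$. A fixed $i\le r$ with $\cD(W_i)<\opt(\cD)$ is selected only if $\hD(W_i)\ge\hD(W_{i_\star})-\tau_n$. By Hoeffding's inequality, this has exponentially small probability. A union bound over these at most $r$ indices proves (b).

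(c) There is nothing to prove if $E(\cD)=0$, so fix any $0<c<E(\cD)$. The set $\hW$ is now itself a trace, and $\hD(\hW)\ge\max_{j\le n}\hD(W_j)-\tau_n$. On the event of Lemma~\ref{lem:nobad}, it follows that $\hW\subseteq T\subseteq W_l$ for an optimal trace $T$ and some $l\le r$. The maximality of $\hW$ gives $\hW=T$. Hence $\pi_n\le e^{-cn}$ for large $n$.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:exponent}.

\begin{lemma}
\label{lem:tilt}
For every $c>E(\cD)$, there is a finitely supported tie-free distribution $Q$ with $\KL(Q\|\cD)<c$ whose optimal trace is a bad trace of $\cD$.
\end{lemma}

\begin{proof}
Choose $P\in\Gamma_\cD$ with $\KL(P\|\cD)<c$. For $\lambda\in(0,1)$, choose a finite bad trace $F$ of $\cD$ with $P(F)>\opt(P)-\lambda^2$. Let $H=\{x\notin F:P(x)\ge\lambda\}$, which is finite, and define
\[
\mu(x)=\begin{cases}P(x)&x\in F,\\(1-\lambda)P(x)&x\in H,\\0&\text{otherwise.}\end{cases}
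\]
Each string of $H$ loses mass at least $\lambda^2$. So every compatible set $A$ that meets $H$ satisfies
\begin{align}
\label{eq:tilt}
\mu(A)\le P(A)-\lambda^2\le\opt(P)-\lambda^2<\mu(F).
\end{align}
We have $\mu\le P$, and $\mu\to P$ pointwise as $\lambda\to0$. Thus $z:=\mu(U)\to1$, and
\[
\KL(\mu/z\,\|\,\cD)\le\frac1z\sum_x\mu(x)\ln\frac{P(x)}{\cD(x)}-\ln z\ \longrightarrow\ \KL(P\|\cD).
\]
Here dominated convergence applies because the series for $\KL(P\|\cD)$ converges absolutely: its sum is finite, and its term at $x$ is at least $-\cD(x)$. Fix $\lambda$ with $z>0$ and $\KL(\mu/z\,\|\,\cD)<c$.

Being a bad trace, $F$ is a nonempty subset of $\supp(\cD)$. Let $Q$ be the mixture of $\mu/z$ with the uniform distribution on $F$, where the latter has a positive weight small enough that $\KL(Q\|\cD)<c$. Then $\supp(Q)=F\cup H$. By \eqref{eq:tilt}, the traces of $Q$ that meet $H$ have less $Q$-mass than $F$. All other traces of $Q$ are subsets of $F$. So $F$ is the only optimal trace of $Q$.
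\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
(a) We may assume $E(\cD)<\infty$. Fix $c>E(\cD)$, and let $Q$ be given by Lemma~\ref{lem:tilt}, with optimal trace $F$. Since $Q$ has finitely many traces, the languages that do not contain $F$ have excess error under $Q$ bounded away from zero. By consistency, $\p_{\rS\sim Q^n}[F\subseteq\hL]\to1$. By the law of large numbers, the event $G_n=\{Q^n(\rS)\le e^{cn}\cD^n(\rS)\}$ also has probability tending to $1$ under $Q^n$.

The traces of $\cD$ that contain $F$ form a compact family with no optimal member. Hence there is $\eta>0$ such that every language containing $F$ has $\cD$-mass at most $\opt(\cD)-\eta$. For large $n$,
\[
\iderr(\cA,\cD,\cC,n)\ge\eta\,\p_{\rS\sim\cD^n}[F\subseteq\hL]\ge\eta e^{-cn}\,\p_{\rS\sim Q^n}[F\subseteq\hL,\ G_n]\ge\tfrac\eta2e^{-cn}.
\]
Now let $c$ decrease to $E(\cD)$.

(b) Among the languages that maximize $\hD$, return one whose $\cD$-mass is within $e^{-n^2}$ of the supremum over these maximizers. This algorithm is consistent, since under any distribution its excess error is at most twice the total variation distance to the empirical distribution. If $E(\cD)=0$, the claim follows from (a). Otherwise, fix $0<c<E(\cD)$ and apply Lemma~\ref{lem:nobad} to a list of all finite compatible sets, with $\tau_n=0$. On the event of the lemma, an empirical maximizer $L$ satisfies $L\cap\supp(\cD)\subseteq T$ for some optimal trace $T$. For each $m\ge\max\rS$, any language containing $T\cap[m]$ is then an empirical maximizer as well. The $\cD$-masses of these languages tend to $\opt(\cD)$. So the error is at most $e^{-cn}+e^{-n^2}$ for large $n$. Together with (a), this proves (b).

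(c) Let $T$ be the optimal trace, and let $L\in\cC$ have $\cD(L\setminus T)>0$. Then $L\cap\supp(\cD)$ is bad, so $\cD(T\setminus L)>\cD(L\setminus T)$. Define
\[
t=\tfrac12\ln\frac{\cD(T\setminus L)}{\cD(L\setminus T)}>0,
\qquad
Q_L(x)=\frac{\cD(x)\,e^{t(\mathbf 1_L(x)-\mathbf 1_T(x))}}{Z_L},
\]
where the normalizing constant is $Z_L=1-\big(\sqrt{\cD(T\setminus L)}-\sqrt{\cD(L\setminus T)}\big)^2$. Then $Q_L(L)=Q_L(T)$, and so $\KL(Q_L\|\cD)=-\ln Z_L$. Every trace of $\cD$ is bad or contained in $T$, and $Q_L$ has the same support as $\cD$. Hence $Q_L\in\Gamma_\cD$ and $E(\cD)\le-\ln Z_L$.

Conversely, let $c>E(\cD)$, take $Q$ from Lemma~\ref{lem:tilt}, and let $L$ be a language containing the optimal trace of $Q$. Then $\cD(L\setminus T)>0$ and $Q(L)\ge Q(T)$, so
\[
c>\KL(Q\|\cD)=\KL(Q\|Q_L)+t\big(Q(L)-Q(T)\big)-\ln Z_L\ge-\ln Z_L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
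(a) Let $T$ be an optimal trace. The sets $N(T\cap[m])$ decrease with $m$. Since $T$ contains no shrinking chain, they are constant from some $m_0$ on. Let $O_T$ be the family of traces that contain $T\cap[m_0]$. It is open in the space of traces, and it contains $T$.

Let $A\in O_T$ and $x\in A$. Then $x\in N(T\cap[m_0])=N(T\cap[m])$ for all $m\ge m_0$, so $T\cup\{x\}$ is a trace. As $T$ is optimal and $\cD(x)>0$, we get $x\in T$. Thus all members of $O_T$ are subsets of $T$. In particular, none of them is bad, and only $T$ is optimal.

The families $O_T$ cover the compact family of optimal traces, which is therefore finite. The traces outside $\bigcup_TO_T$ form a compact family that includes every bad trace and no optimal one. Their masses are bounded away from $\opt(\cD)$, so $\gap(\cD)>0$.

(b) Each $N(F_j)$ is nonempty, so $T=\bigcup_jF_j$ is compatible. Choose $x_j\in N(F_j)\setminus N(F_{j+1})$. These strings are distinct. The set $F_j\cup\{x_j\}$ is compatible and $F_{j+1}\cup\{x_j\}$ is not. In particular, $x_j\notin T$ and $F_{j+1}\ne\emptyset$. Put positive summable weights $\mu$ on $T$, set
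\[
\mu(x_j)=2^{-j-1}\min_{y\in F_{j+1}}\mu(y),
\]
give all other strings weight zero, and let $\cD$ be $\mu$ normalized.

Suppose a trace $A$ contains some $x_j$, and take the smallest such $j$. Then $A$ misses some $y\in F_{j+1}$. This $y$ belongs to $F_{i+1}$ for all $i\ge j$, so $\sum_{i\ge j}\mu(x_i)\le\mu(y)/2$, and $\mu(A)<\mu(T)$. Hence $T$ is the only optimal trace. The traces $F_j\cup\{x_j\}$ are bad, and their masses tend to $\cD(T)$.
\end{proof}

\section{Proofs for statements in Section~\ref{sec:general}}

For fixed $\cA$ and $n$, the error $\iderr(\cA,\cD,\cC,n)$ is $(n+2)$-Lipschitz in $\cD$. This allows us to use the Baire category theorem.

\begin{lemma}
\label{lem:baire}
Fix an algorithm $\cA$ and a rate $R$. For a finitely supported distribution $Q$ with rational masses and an integer $m\ge2$, let
\[
W(Q,m)=\big\{x\in U:\ \p_{\rS\sim Q^n}[x\notin\hL]\le4nR(n)\text{ for all }n\ge m\big\}.
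\]
Let $K$ be compatible, and suppose that on each $\cD$ with $\cD(K)=1$ the error of $\cA$ is at most $R(n)$ for large $n$. Then $K\subseteq W(Q,m)$ for some $Q$ and $m$.
\end{lemma}

\begin{proof}
We may assume $K\ne\emptyset$. The distributions on $K$ form a complete metric space. It is the increasing union of the closed sets $X_m$ on which the error is at most $R(n)$ for all $n\ge m$. By Baire's theorem, some $X_m$ has nonempty interior. Finitely supported rational distributions are dense. So, after increasing $m$, we may assume that $m\ge2$ and that $X_m$ contains every distribution on $K$ within distance $1/m$ of such a distribution $Q$ on $K$.

Fix $x\in K$ and $n\ge m$, and let $\cD=(1-\frac1n)Q+\frac1n\delta_x\in X_m$. Then $\opt(\cD)=1$, and $\cD^n\ge(1-\frac1n)^nQ^n\ge Q^n/4$ pointwise. Therefore,
\[
R(n)\ge\iderr(\cA,\cD,\cC,n)\ge\frac1n\,\p_{\rS\sim\cD^n}[x\notin\hL]\ge\frac1{4n}\,\p_{\rS\sim Q^n}[x\notin\hL].\qedhere
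\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Clearly (i) implies (ii). Assume (ii), and replace $R(n)$ by $\sqrt{R(n)/n}$. The new rate is still $o(1/n)$, and on every $\cD\in\cP$ it bounds the error for large $n$. Every distribution on a member of $\cB$ belongs to $\cP$. By Lemma~\ref{lem:baire}, every member of $\cB$ lies in one of the countably many sets $W(Q,m)$. These are coverable because $4nR(n)\to0$. This proves (iii).

Assume (iii). The given sets form a dominating list, and every $\cD\in\cP$ has an optimal trace inside a member of $\cB$. So (i) follows from Theorem~\ref{thm:upper}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
If $\cM$ is countable, run Algorithm~\ref{alg:main} on an enumeration of $\cM$. Every trace of every distribution lies in a listed set. Theorem~\ref{thm:upper}(a) gives the upper bound in case (b), and with $g(n)=\ln n$ it gives the one in case (c). In case (a), Theorem~\ref{thm:chain}(a) shows that every distribution has finitely many optimal traces and a positive gap, so parts (b) and (c) of Theorem~\ref{thm:upper} apply. If moreover $\cM=\{K\}$, we achieve any rate $R$ by returning a random language that misses each string of $K$ with probability at most $R(n)$.

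We turn to the lower bounds. For case (a), we adapt the two-point argument of \citet{hp2026}. Let $K\ne K'$ belong to $\cM$. Their union is incompatible, so it contains a minimal finite incompatible set $F$, of size $f\ge2$. For $x\in F$, let $\cD_x$ give mass $1/(2f-1)$ to $x$ and $2/(2f-1)$ to each other string of $F$. By minimality, $\opt(\cD_x)=1-1/(2f-1)$. Fix distinct $x,y\in F$. Every language misses a string of $F$, and so has excess error at least $1/(2f-1)$ under $\cD_x$ or under $\cD_y$. A fixed sample in $F^n$ has probability at least $(2f)^{-n}$ under both. Hence the two errors of any algorithm sum to at least $(2f)^{-n-1}$, and one of them is at least $(2f)^{-3n}$ infinitely often.

The lower bound in case (b) follows from Theorem~\ref{thm:chain}(b), equation \eqref{eq:positive} and Theorem~\ref{thm:exponent}(a). In case (c), there are $K\in\cM$ and $\eps>0$ such that every random language misses some string of $K$ with probability greater than $\eps$. For $R(n)=\eps/(4n)$, no set $W(Q,m)$ can contain $K$. By Lemma~\ref{lem:baire}, the error on some distribution exceeds $\eps/(4n)$ infinitely often. Case (d) follows from Theorem~\ref{thm:dichotomy}.
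\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
If $nR(n)$ is bounded, then $R(n)=\Theta(1/n)$, and the finite subsets of $\bN$ have the required property by Theorem~\ref{thm:classification}(c). So assume $nR(n)\to\infty$. Choose integers $m_0<m_1<\cdots$ with $R(m_0)\le1/16$ and $m_{k+1}R(m_{k+1})\ge2m_kR(m_k)$. Set $q_k=\lceil1/R(m_k)\rceil$ and $\eps_k=1/q_k$. Then $q_k$ is nondecreasing, and $R(m_k)/2\le\eps_k\le R(m_k)\le1/16$.

\medskip\noindent\emph{The collection.}
Consider the rooted tree in which a node $v$ of depth $k$ has a child $v\sigma$ for each $\sigma\in\{0,1\}^{m_k}$. The node $v$ owns the \emph{blocks}
\[
B_{v,j,y}=\{(v,j,y,c):c\in[q_k]\},\qquad j\in[m_k],\ y\in\{0,1\}.
\]
We call $B_{v,j,0}$ and $B_{v,j,1}$ \emph{opposite}. The universe is the union of all blocks, and $U_v$ is the union of the blocks owned by $v$ and its descendants. For $w=v\sigma$, let $A_w=\bigcup_jB_{v,j,\sigma_j}$ and $P_w=P_v\cup A_w$, starting from $P_{\mathrm{root}}=\emptyset$. The countable collection $\cC$ consists of the languages
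\[
L_{w,i}=P_w\cup\{(v',j,y,c)\in U_v:\ c\not\equiv i\ (\mathrm{mod}\ q_k)\},
\]
where $v$ has depth $k$, $w$ is a child of $v$, and $i\in[q_k]$. Each string of $U_v\setminus P_w$ is missed by $L_{w,i}$ for exactly one $i$. Every block in $U_v$ has a string with $c=i$, so every block contained in $L_{w,i}$ meets $P_w$. Consequently, no language contains two opposite blocks.

For an infinite branch $\beta=(v_0,v_1,\dots)$ from the root, the set $K_\beta=\bigcup_kP_{v_k}$ is compatible. We claim that every compatible set $A$ lies in a language or in some $K_\beta$. Choose $L_{w_m,i_m}\supseteq A\cap[m]$ for each $m$. If one language is chosen infinitely often, it contains $A$. Otherwise the depths of the $w_m$ tend to infinity. By K\H{o}nig's lemma, there is then a branch $\beta$ each of whose nodes $v_k$ is a proper ancestor of $w_m$ for infinitely many $m$. For those $m$ we have $L_{w_m,i_m}\subseteq P_{v_k}\cup U_{v_k}$. Thus $A\subseteq\bigcap_k(P_{v_k}\cup U_{v_k})=K_\beta$, proving the claim.

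The sets $K_\beta$ form a compact family, so
\[
\cP_0=\{\cD:\max_\beta\cD(K_\beta)=\opt(\cD)\}
\qquad\text{and}\qquad
\cP_1=\{\cD:\max_\beta\cD(K_\beta)=1\}
\]
are well defined and closed. By the claim, every distribution belongs to $\cP_0$ or to $\Popt$.

\medskip\noindent\emph{Lower bound.}
Suppose an algorithm achieves $R'=o(R)$. Apply Baire's theorem to $\cP_1$, in which the finitely supported distributions are dense. We obtain a finitely supported $Q\in\cP_1$ and constants $C$ and $p\in(0,1/2]$ such that the error is at most $CR'(n)$ for all $n$ and all $\cD\in\cP_1$ within distance $p$ of $Q$. For each large $k$, some node $v$ of depth $k$ has $\supp(Q)\subseteq P_v$. The bound then applies to all the distributions
\[
\cD_\sigma=(1-p)Q+p\cdot\mathrm{Unif}(A_{v\sigma}),\qquad\sigma\in\{0,1\}^{m_k}.
\]
Draw $\sigma$ uniformly, take $n=m_k$, and fix $j\in[m_k]$. The sample avoids $B_{v,j,0}\cup B_{v,j,1}$ with probability $(1-p/m_k)^{m_k}\ge1/2$. Given this event, $\sigma_j$ is uniform and independent of the output. The output then misses a string of $B_{v,j,\sigma_j}$ with probability at least $1/2$, and such a string has mass $p\eps_k/m_k$. Since $\opt(\cD_\sigma)=1$, summing over $j$ gives $CR'(m_k)\ge p\eps_k/4\ge pR(m_k)/8$. This fails for large $k$.

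\medskip\noindent\emph{Upper bound on $\cP_0$.}
Write $\#A$ for the number of sample points in $A$. Walk down from the root, moving from $v$ to a child $w$ whenever
\[
\#U_w>\#\big(U_v\setminus(A_w\cup U_w)\big).
\]
At most one child qualifies, and the walk stops because the sample is finite. At the last node, choose a child $w$ that maximizes $\#A_w$, and return $L_{w,i}$ for a uniformly random $i$.

Let $n\ge2$ and $\cD\in\cP_0$, and let $K=K_\beta$ have mass $\opt(\cD)$, where $\beta=(v_0,v_1,\dots)$. Let $s_k$ and $Y_k$ be the mass and the sample count of $K\cap U_{v_{k+1}}$. Let $\nu_k$ and $Z_k$ be those of $U_{v_k}\setminus K$. All four sequences are nonincreasing, and $s_k\to0$. The average of $\cD(L_{v_{k+1},i})$ over $i$ equals $\cD(P_{v_{k+1}})+(1-\eps_k)(s_k+\nu_k)$, and it is at most $\cD(K)=\cD(P_{v_{k+1}})+s_k$. Hence
\begin{align}
\label{eq:noise}
\nu_k\le2\eps_ks_k\le s_k/8.
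\end{align}
Let $\kappa$ be the smallest $k$ with $Y_k\le Z_k$. For $k<\kappa$, the walk moves from $v_k$ to $v_{k+1}$, because $U_{v_k}\setminus(A_{v_{k+1}}\cup U_{v_{k+1}})$ is disjoint from $K$. So $\hL\supseteq P_{v_\kappa}$, and
\begin{align}
\label{eq:split}
\opt(\cD)-\cD(\hL)\le\cD(K\setminus\hL)\le s_\kappa+\cD(A_{v_{\kappa+1}}\setminus\hL).
\end{align}

To bound the first term, fix $u\in\{\frac12,\frac14,\dots\}$. If some $k$ has $u<s_k\le2u$, let $a$ and $a'$ be the smallest and the largest such $k$. The event $a\le\kappa\le a'$ implies $Y_{a'}\le Z_a$. These two variables count disjoint sets, so by \eqref{eq:noise} the event has probability at most
\[
\e\big[2^{Z_a-Y_{a'}}\big]=(1+\nu_a-s_{a'}/2)^n\le e^{-nu/4}.
\]
Thus $\e[s_\kappa]\le\sum_u2ue^{-nu/4}\le4\int_0^\infty e^{-nx/4}\,dx=16/n$.

To bound the second term, fix $k$ and a block $B\subseteq A_{v_{k+1}}$, with mass $\rho$ and sample count $X$. When $\kappa=k$, the output can miss part of $B$ in only two ways.
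\begin{itemize}
\item The walk moves from $v_k$ to a child $w$ with $B\cap A_w=\emptyset$. Then $w\ne v_{k+1}$, so $Z_k\ge\#U_w>X+Y_k$. The mass missed in $B$ is at most $\rho$.
\item The walk stops at $v_k$ and chooses the block opposite to $B$. Then $X\le Z_k$, so $X+Y_k\le2Z_k$. On average over $i$, the mass missed in $B$ is $\eps_k\rho$.
\end{itemize}
The variables $X,Y_k,Z_k$ count disjoint sets. Using \eqref{eq:noise}, $n\le2(n-1)$ and $xe^{-3x/8}\le1$, we get
\begin{align*}
\p[X+Y_k<Z_k]&\le\e\big[Z_k2^{Z_k-1-X-Y_k}\big]=n\nu_k\big(1+\nu_k-\tfrac{s_k}2-\tfrac\rho2\big)^{n-1}\\
&\le2\eps_kns_k\,e^{-3(n-1)s_k/8}\,e^{-(n-1)\rho/2}\le4\eps_ke^{-n\rho/4},\\
\p[X+Y_k\le2Z_k]&\le\e\big[2^{2Z_k-X-Y_k}\big]=\big(1+3\nu_k-\tfrac{s_k}2-\tfrac\rho2\big)^n\le e^{-n\rho/2}.
\end{align*}
So $B$ contributes at most $5\eps_k\rho e^{-n\rho/4}\le5\eps_k\min\{\rho,2/n\}$ to the expectation of the second term in \eqref{eq:split}. The levels with $m_k\ge n$ have $\eps_k\le R(n)$, and together they contribute at most $5R(n)$. The other levels contribute at most $\frac{10}n\sum_{m_k<n}m_kR(m_k)\le20R(n)$, because $m_kR(m_k)$ grows geometrically and $nR(n)$ is nondecreasing. The error is thus at most $16/n+25R(n)=O(R(n))$.

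\medskip\noindent\emph{Upper bound on all distributions.}
Let $\delta_n=(nR(n))^{-1/2}$, which tends to $0$. If $\hD$ is within $\ell_2$-distance $\delta_n$ of $\cP_0$, run the walk. Otherwise, run Algorithm~\ref{alg:main} on an enumeration of $\cC$ with $g(n)=\ln n$. Since $\e\|\hD-\cD\|_2^2\le1/n$, we have $\|\hD-\cD\|_2\le\delta_n$ except with probability at most $R(n)$.

If $\cD\in\cP_0$, then on this event we run the walk. If $\cD\notin\cP_0$, then $\cD\in\Popt$. Moreover, $\cD$ has positive $\ell_2$-distance from $\cP_0$, because $\cP_0$ is closed and $\ell_2$-convergence implies pointwise convergence. So for large $n$, on the same event we run Algorithm~\ref{alg:main}, whose error is at most $1/n$. Excess errors lie in $[0,1]$, so in both cases choosing the wrong procedure adds at most $R(n)$ to the error. The total error is $O(R(n))$.
\end{proof}

\end{document}
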